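# WHAT A NETWORK EXPERIMENT IS WORTH: MINIMAX CONFIDENCE FRONTIERS ON EVERY NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized trial with $m$ independent subjects can estimate an effect to within order $\sqrt{\log(1/\alpha)/m}$ with probability $1-\alpha$, at every level $\alpha$. We ask for the largest $m$ that a network experiment with $B$ measured outcomes can match. We determine this effective sample size, over all designs and estimators, for every network, exposure contrast, budget and moment order $q\ge2$. Its reciprocal is $B^{-1}$ plus an explicit trimmed degree functional of the conflict graph, up to a logarithmic factor that we show is sharp. For mean-squared error, the known general bounds are polynomially far apart. Our lower bound uses graph containers, and the upper bound is attained by a polynomial-time stratified design. Under second moments we also treat each level separately. Once $\alpha$ is below the order of the reciprocal $h$-index of the conflict graph, that index governs precision. For Direct effects on sparse networks we find the optimal interval width at all levels up to constants. It can grow like $\alpha^{-1/4}$, so mean-squared error can overstate the effective sample size by a polynomial factor.

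## 1 INTRODUCTION

Consider a school anti-conflict program like the one studied by Paluck et al. (2016). Students influence their friends, and the research team can afford $B$ follow-up interviews. The team will report confidence intervals, probably for many survey items at once. Before going into the field it needs to know how many independent subjects those interviews are worth.

Minimax theory for network experiments has approached this question through mean-squared error (MSE). Kandiros et al. (2026) show that minimax MSE depends only on a conflict graph $H$. Their general bounds range from $\sqrt d/n$ to $d/n$ on $d$-regular graphs, and they conjecture that a sharper analysis is computationally hard. Anonymous (2026) introduces the measurement budget. That paper proves that minimax MSE is $B^{-1}$ plus an explicit network term, for homogeneous contrasts on networks of bounded degeneracy.

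Without interference, MSE also settles the width of confidence intervals, because a sample can be split into independent replicates. A network experiment cannot be split in this way. Observing one exposure can hide the outcomes of a whole neighborhood, and an estimator cannot trim values that it never sees. We therefore study interval width directly:

> *How narrow can a valid confidence interval be with $B$ measured outcomes on an arbitrary network, and at what budget does it stop narrowing?*

Let $R_{\rm sg}$ be the least $\sigma^2$ for which error $\sigma\sqrt{\log(1/\alpha)}$ is attainable with probability $1-\alpha$ at every level. For outcomes of scale $M$ with bounded second moments, our main theorem reads

$$
M^2\left\{\frac1B+\frac{h}{n\log(3+\Delta)}\right\}\ \lesssim\ R_{\rm sg}\ \lesssim\ M^2\left\{\frac1B+\frac hn\right\}. \tag{1}
$$

Here $\Delta$ is the maximum degree of $H$. Up to a factor of three, $h$ is its $h$-index: the largest $j$ such that $j$ vertices have degree at least $j$. The constants are universal, and nothing is assumed about the network or the contrast.

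**Contributions.** There are three.

1. **A frontier on every network.** We prove (1) and its extension to all $q\in[2,\infty]$. Both ends of the comparison are attained for every $q$.
2. **Precision at each confidence level.** Under second moments, we determine the optimal width on every network up to one logarithm when $\alpha\le1/h$. On conflict graphs of bounded degeneracy, we determine it up to constants at every level.
3. **A design with a guarantee.** A degree-stratified design with a clipped Horvitz–Thompson estimator attains the general upper bound. It respects the budget exactly and runs in polynomial time.

Section 3 sets up the problem and Section 4 states the frontiers. Section 5 describes the design, and Section 6 works through examples. Appendix A contains the proofs.

## 2 LITERATURE REVIEW

We use the exposure framework of Aronow & Samii (2017). Kandiros et al. (2024) introduce conflict graphs and resolve conflicts by priority. Their design has variance $O(\lambda(H)/n)$, where $\lambda(H)$ is the largest adjacency eigenvalue, and they construct Chebyshev and Wald intervals. Kandiros et al. (2026) add vertex trimming and prove MSE lower bounds from the independence number and a critical degree. Karwa & Airoldi (2026) extend the MSE theory to sampling hypergraphs, with lower bounds based on jointly missing sets. Our model is that of Anonymous (2026). From these papers we take priority sampling, trimming, and the principle that an unobserved set can hide an effect.

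A second literature studies error at a prescribed confidence level. Sub-Gaussian mean estimation is developed by Catoni (2012) and Devroye et al. (2016), and minimax quantiles by Ma et al. (2024). Sandoval et al. (2026) study nonasymptotic intervals for treatment effects in ordinary randomized experiments. Our upper bound combines Catoni's truncation argument with a self-normalized martingale inequality of the kind in Bercu & Touati (2008) and Delyon (2009).

Our lower bound runs the container algorithm of Kleitman & Winston (1982). See Samotij (2015) for a survey and Blais & Seth (2023) for its use in property testing. We know of no earlier application to experimental design.

## 3 PROBLEM SETUP

There are $n$ units on a known network $G$. Each receives a binary treatment, and its outcome may depend arbitrarily on the treatments in its closed neighborhood.

**Target estimand.** Each unit has two distinct local assignments $e_{i,0}$ and $e_{i,1}$. Put $x_{i,1}=Y_i(e_{i,1})$ and $x_{i,0}=-Y_i(e_{i,0})$. The estimand and outcome class are

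$$
\tau(x)=\frac1n\sum_{i,a}x_{i,a},\qquad
\mathcal X_q(M)=\big\{x:\|(x_{i,a})_{i\le n}\|_q\le n^{1/q}M,\ a=0,1\big\},
$$

with $q\in[2,\infty]$. The Direct effect changes a unit's own treatment while its neighbors stay untreated. The Global effect compares a fully treated neighborhood with an untreated one.

Write $s=1-1/q$ and $t=q/(q-2)$, so that $2s=1+1/t$. We set $t=\infty$ at $q=2$ and $t=1$ at $q=\infty$.

**Exposure compatibility.** The conflict graph $H$ has vertex set $\mathcal V=[n]\times\{0,1\}$. Two vertices are adjacent if their local assignments disagree on some unit. In particular $(i,0)$ and $(i,1)$ are adjacent. Let $\Delta$ be the maximum degree of $H$, and put $\ell=\log(3+\Delta)$.

A *procedure* draws a random design record independently of $x$. The record determines an independent set $S$ of $H$ with $|S|\le B$, where $1\le B\le n$. The estimator is any measurable function of the record and $x_S$.

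This is equivalent to the physical experiment. Every such $S$ is realized by an assignment and can be padded to $B$ measurements. Conversely, when all nontarget outcomes are zero, the physical data are a function of the record and $x_S$.

**Design-based precision.** Throughout, $0<\alpha\le1/10$ and $L=\log(1/\alpha)$. Define the minimax confidence radius and the sub-Gaussian risk by

$$
\begin{aligned}
Q(B,H,\alpha;q,M)&=\inf\Big\{\varepsilon:\text{ some procedure has }\sup_{x\in\mathcal X_q(M)}\mathbb P\{|\widehat\tau-\tau(x)|>\varepsilon\}\le\alpha\Big\},\\
R_{\rm sg}(B,H;q,M)&=\sup_{\alpha\le1/10}\ Q(B,H,\alpha;q,M)^2/L .
\end{aligned}
$$

Both the design and the estimator may depend on $\alpha$. We call $M^2/R_{\rm sg}$ the *effective sample size*. Without interference it is of order $B$.

The symbols $\lesssim$ and $\asymp$ hide universal constants. A subscript $k$ allows dependence on $k$.

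## 4 MINIMAX CONFIDENCE AND OUTCOME MEASUREMENT

We first determine the effective sample size. We then fix the confidence level, and finally show that the same obstruction applies to data-dependent intervals and to multiple outcomes.

### 4.1 Effective sample size on an observed network

For $D\subseteq\mathcal V$ and $v\notin D$, let $f^D_v=1+\deg_{H-D}(v)$. Define

$$
\Xi(H,q)=\min_{D\subseteq\mathcal V}\Big\{|D|^{2s}+\big\|(f_v^D)_{v\notin D}\big\|_t\Big\}, \tag{2}
$$

where an empty vector has norm zero. The first term is the cost of abandoning the targets in $D$. The second measures the conflicts that remain.

**Theorem 1 (All networks and contrasts).** *For every conflict graph $H$, $1\le B\le n$, $q\in[2,\infty]$ and $M>0$,*

$$
M^2\left\{\frac1B+\frac{\Xi(H,q)}{(n\ell)^{2s}}\right\}
\ \lesssim\ R_{\rm sg}(B,H;q,M)\ \lesssim\
M^2\left\{\frac1B+\frac{\Xi(H,q)}{n^{2s}}\right\}. \tag{3}
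$$

*The upper bound is attained by a polynomial-time design that does not depend on $\alpha$.*

The two sides differ by at most $\ell$ under second moments and $\ell^2$ for bounded outcomes. Neither side can be improved as a comparison with $\Xi$.

**Proposition 1 (Sharpness).** *For every $q\in[2,\infty]$, each side of (3) is attained up to a universal constant, at $B=n$, by Direct effects on networks with $\Delta\to\infty$.*

**Measurement scale.** Put $B_{\rm sg}=n^{2s}/\Xi(H,q)$. Up to this budget, the experiment is worth order $B$ independent subjects. All further measurements together increase its effective sample size by a factor of at most $O(\ell^{2s})$.

### 4.2 Precision at a fixed confidence level

Now take $q=2$. Let $\omega(D)=\max_{v\notin D}f_v^D$, with $\omega(\mathcal V)=0$. For $\kappa\ge1$ define

$$
h_\kappa=\min_D\{|D|+\kappa\,\omega(D)\},\qquad h=h_1=\Xi(H,2).
$$

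If $h_0$ is the $h$-index of $H$, then $h_0\le h\le3h_0$. Indeed, deleting the $h_0$ vertices of largest degree leaves $\omega\le h_0+1$, while deleting fewer than $h_0$ vertices leaves $\omega(D)>h_0-|D|$. Also $h\le h_L\le Lh$.

The lower bound involves a second functional:

$$
\varphi(d,\alpha)=\min\left\{\sqrt{\frac{dL}{\alpha}},\ \frac{dL}{\log(2+d)}\right\},\qquad
F(H,\alpha)=\min_D\{|D|+\varphi(\omega(D),\alpha)\}.
$$

Recall that a graph has degeneracy at most $k$ if its vertices can be ordered so that each has at most $k$ earlier neighbors.

**Theorem 2 (Confidence, measurement and network complexity).** *For every $H$, $B$, $M$ and $\alpha\le1/10$,*

$$
M^2\min\left\{1,\frac LB+\frac{F(H,\alpha)}n\right\}
\ \lesssim\ Q(B,H,\alpha;2,M)^2\ \lesssim\
M^2\min\left\{1,\frac LB+\frac{h_L}n\right\}. \tag{4}
$$

*Moreover:*

*(i) If $\alpha\le1/h$, then $h_L\le\log(2+h)\,F(H,\alpha)$, so the two sides match within one logarithm.*

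*(ii) If $H$ has degeneracy at most $k$, the lower bound is attained within a factor $O(k)$ at every level.*

Since $h\le2n$, part (i) covers every network at confidence $1-1/(2n)$. Part (ii) gives a formula in terms of the physical degrees. Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the closed-neighborhood sizes in $G$, and put $v_{(n+1)}=0$.

**Corollary 1 (Direct effects on sparse networks).** *If $G$ has degeneracy at most $k$, where $k\ge1$, then for the Direct effect with $q=2$,*

$$
Q^2\ \asymp_k\ M^2\min\left\{1,\ \frac LB+\frac1n\min_{0\le m\le n}\big[m+\varphi(v_{(m+1)},\alpha)\big]\right\}.
$$

At fixed $\alpha$ this has the order of the MSE frontier in Anonymous (2026). As $\alpha$ decreases, the two frontiers separate polynomially.

### 4.3 Data-dependent intervals and multiple outcomes

Estimating the variance does not avoid the obstruction. It also appears at conventional confidence levels when several outcomes are reported.

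**Corollary 2.** *Let $q=2$, $h\ge4$ and $u=\lfloor h/2\rfloor-1$.*

*(i) Suppose an interval, possibly of random length, has coverage $1-\alpha$ throughout $\mathcal X_2(M)$. At $x=0$, its length is at least $2M\sqrt{u/n}$ with probability at least $1-h\alpha$.*

*(ii) Suppose each measurement records $K\ge h/2$ outcomes, each with a schedule in $\mathcal X_2(M)$. For every procedure there are schedules on which the largest of the $K$ errors is at least $M\sqrt{u/n}$ with probability at least $1/2$.*

Part (ii) is nearly tight. By Theorem 1 and a union bound, all $K$ errors can be made $O\big(M\sqrt{(B^{-1}+h/n)\log K}\big)$ with probability $0.9$.

## 5 BUDGET-AWARE SAMPLING AND ESTIMATION

**Choosing the omitted targets.** Solve the convex program

$$
\min_{y\in[0,1]^{\mathcal V}}\ \|y\|_1^{2s}+\Big\|\Big(1-y_v+\sum_{w\sim v}(1-y_v-y_w)_+\Big)_{v\in\mathcal V}\Big\|_t \tag{5}
$$

and set $D=\{v:y_v\ge1/3\}$. On indicator vectors, (5) agrees with (2). After rounding, $|D|\le3\|y\|_1$, and each $f_v^D$ is at most three times the corresponding entry in (5). Hence $D$ attains $\Xi$ within a factor of nine. A constant-factor solution of (5) suffices and can be found in polynomial time.

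**Sampling.** For $v\notin D$ put $\gamma_v=2f_v^D+\lceil2n/B\rceil$, and let $\Gamma=\|\gamma\|_t$.

1. Sort the vertices outside $D$ so that $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$. Discard the initial segment on which $\gamma_{(j)}>j$.
2. Cut the remaining list into strata $C_1,C_2,\dots$. If the first unassigned vertex has $\gamma$-value $b_j$, then $C_j$ consists of the next $b_j$ vertices, or of all that remain.
3. Each stratum independently proposes at most one vertex. Vertex $v\in C_j$ is proposed with probability $p_v=1/b_j$.
4. Let $S$ consist of the proposals that have no neighbor among the proposals of earlier strata.

The set $S$ is independent. Every stratum but the last has at least $2n/B$ vertices, so $|S|\le B$.

**Estimation.** For $v\in C_j$ and $i<j$, let $\beta_{iv}$ be the probability that $C_i$ proposes a neighbor of $v$. The inclusion probability of $v$ is exactly $\pi_v=p_v\prod_{i<j}(1-\beta_{iv})$. Write $[y]_\Lambda$ for $y$ clipped to $[-\Lambda,\Lambda]$, and report

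$$
\widehat\tau=\frac1n\sum_{v\in S}\Big[\frac{x_v}{\pi_v}\Big]_\Lambda,\qquad \Lambda=4Mn^{1/q}\sqrt{\Gamma/L}. \tag{6}
$$

If no vertices remain, report zero.

**Proposition 2 (Finite-sample guarantee).** *For every $D$ and every $x\in\mathcal X_q(M)$, with probability at least $1-\alpha$,*

$$
|\widehat\tau-\tau(x)|\le Mn^{-s}\big\{\sqrt2\,|D|^s+34\sqrt{L\Gamma}\big\}.
$$

*Furthermore, $\Gamma\le2\|f^D\|_t+6n^{2s}/B$.*

Clipping controls the observed outcomes. Stratification controls the hidden ones, because stratum $j$ can block at most $b_j$ vertices.

## 6 EXAMPLES

Take $q=2$ and $M=1$. The MSE rates quoted below are from Theorem 1 of Anonymous (2026).

**Direct effects on stars.** Let $G$ be a disjoint union of at least $dL$ stars, each with $d$ leaves. The minimax MSE has order $B^{-1}+\sqrt d/n$. For $B\ge L$, Corollary 1 gives

$$
Q^2\asymp\frac LB+\frac1n\min\left\{\sqrt{\frac{dL}\alpha},\ \frac{dL}{\log(2+d)}\right\}.
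$$

At full budget the optimal width grows like $(L/\alpha)^{1/4}$ until $\alpha$ is about $(\log d)/d$. Gaussian intervals at the minimax MSE rate are therefore impossible under every design. Chebyshev intervals, whose width grows like $\alpha^{-1/2}$, are polynomially too wide.

The budget at which measurements stop helping also depends on the level. It falls from order $n/\sqrt d$ at 90% confidence to order $n(\log d)/d$ at confidence $1-1/d$.

**Global effects on trees.** Let $G$ be a disjoint union of at least $d^2$ complete $d$-ary trees of depth two. The full-budget minimax MSE has order $d/n$. The roots have conflict degree of order $d^2$, so $h\asymp d^2$. Corollary 2(i) gives $Q^2\gtrsim d^2/n$ whenever $\alpha<1/h$.

In both examples, high confidence essentially squares the factor by which interference reduces the sample size.

## 7 DISCUSSION AND CONCLUSION

Measured by the confidence intervals it supports, every network experiment has a measurement cost $B^{-1}$ and a network cost that can be read from conflict degrees, up to a sharp logarithmic factor. Special network structure can lower MSE by a polynomial factor, but it cannot do so for the sub-Gaussian risk.

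The results do not characterize minimax MSE on general networks. For $q>2$, Theorem 1 concerns all confidence levels together, and its lower bound may arise at a very small $\alpha$. We do not determine the frontier at each separate level in that case. The design assumes a known network and outcome scale, and its constants have not been optimized.

## REFERENCES

Anonymous. When more outcomes stop helping: Minimax information frontiers for network experiments. Submission to ICLR 2027, 2026.

Peter M. Aronow and Cyrus Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 11(4):1912–1947, 2017.

Bernard Bercu and Abderrahmen Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5):1848–1869, 2008.

Daniel Berend and Aryeh Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18, 2013.

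Eric Blais and Cameron Seth. Testing graph properties with the container method. In *FOCS*, 2023.

Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

Bernard Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

Luc Devroye, Matthieu Lerasle, Gábor Lugosi, and Roberto I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725, 2016.

Vardis Kandiros, Charilaos Pipis, Constantinos Daskalakis, and Christopher Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.

Vardis Kandiros, Christopher Harshaw, and Fredrik Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

Vishesh Karwa and Edoardo M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

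Michael Kearns and Lawrence Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

Daniel J. Kleitman and Kenneth J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

Tianyi Ma, Kabir A. Verchand, and Richard J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

Elizabeth Levy Paluck, Hana Shepherd, and Peter M. Aronow. Changing climates of conflict: A social network experiment in 56 schools. *PNAS*, 113(3):566–571, 2016.

Wojciech Samotij. Counting independent sets in graphs. *European Journal of Combinatorics*, 48:5–18, 2015.

Ricardo J. Sandoval, Sivaraman Balakrishnan, Avi Feller, Michael I. Jordan, and Ian Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

## A PROOFS OF THE MAIN RESULTS

**Notation.** Put $z=x/(Mn^{1/q})$. A schedule $z$ is *admissible* if each arm has $\ell_q$ norm at most one. Then $\|z\|_q^2\le2$ and $\tau=Mn^{-s}\sum_vz_v$.

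A procedure with output $T$ has *radius $r$ at level $\alpha$* if $\mathbb P\{|T-\sum_vz_v|>r\}\le\alpha$ for every admissible $z$. Let $\rho(\alpha)$ be the infimum of such radii, and let $\sigma^2=\sup_\alpha\rho(\alpha)^2/L$. Then

$$
Q=Mn^{-s}\rho(\alpha),\qquad R_{\rm sg}=M^2n^{-2s}\sigma^2 .
$$

We repeatedly use two forms of Hölder's inequality:

$$
\sum_{v\in U}|z_v|\le|U|^s\|z_U\|_q,\qquad \sum_va_vz_v^2\le\|a\|_t\|z\|_q^2.
$$

### A.1 Unobserved sets

**Lemma A.1 (Containers).** *Let $u,\kappa\ge1$ be integers with $h_\kappa\ge2u+2\kappa$. There is a family of at most $\binom{u+\kappa}{\kappa}$ vertex sets, each of size $u$, such that every independent set of $H$ is disjoint from one of them.*

*Proof.* Fix an independent set $S$. Start with all vertices active and $U=\varnothing$. Repeatedly take an active vertex $v$ of maximum degree in the active subgraph, breaking ties in a fixed order, and ask whether $v\in S$.

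- If not, deactivate $v$ and add it to $U$.
- If so, deactivate $v$ and its active neighbors, and add those neighbors to $U$.

Stop when $|U|\ge u$ or after $\kappa$ positive answers. Before then, fewer than $u+\kappa\le h_\kappa\le2n$ vertices are inactive, so each step is defined. Throughout, $U\cap S=\varnothing$.

Suppose the process stops with $|U|<u$, and let $D$ be the inactive set. Then $|D|<u+\kappa$. The maximum active degree never increases, so each of the $\kappa$ positive answers added at least $\omega(D)-1$ vertices to $U$. Hence $\kappa\,\omega(D)<u+\kappa$, which gives $h_\kappa<2u+2\kappa$, a contradiction. Thus $|U|\ge u$.

The set $U$ is determined by the string of answers. The possible strings are prefix-free, and each has at most $u$ negative and $\kappa$ positive answers. Padding them to exactly these counts is injective, so there are at most $\binom{u+\kappa}\kappa$ strings. Keep $u$ elements of each resulting set. □

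**Lemma A.2 (Consequences of a small radius).** *Suppose a procedure has radius $r$ at level $\alpha$, and put $u=\lfloor r^{1/s}\rfloor+1$.*

*(a) Every set $U$ of $u$ vertices satisfies $\mathbb P\{S\cap U=\varnothing\}\le2\alpha$.*

*(b) $\min\{n/2,\ nL/(4B)\}\le u\le2r^{1/s}$.*

*(c) If $\kappa,d\ge1$ are integers with $3\kappa\log(2+d)\le L$, then $\min\{\kappa d,h_\kappa\}\le6u$.*

*Proof.* (a) The schedules $\pm u^{-1/q}\mathbf 1_U$ are admissible. Their totals are $\pm u^s$, and $u^s>r$. When $S\cap U=\varnothing$ they produce the same output, which is then farther than $r$ from one of the totals.

(b) One of $(1,0)$ and $(1,1)$ is always unobserved. Since $4\alpha<1$, part (a) rules out $u=1$. Hence $r\ge1$ and $u\le2r^{1/s}$.

If $u\le n/2$, draw the $u$ elements of $U$ uniformly without replacement. Each draw avoids $S$ with conditional probability at least $1-2B/(3n)\ge e^{-2B/n}$. By (a),

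$$
e^{-2uB/n}\le2\alpha\le e^{-L/2},
$$

so $u\ge nL/(4B)$.

(c) We may assume $u<\kappa d$. Then

$$
\binom{u+\kappa}\kappa\le\{e(1+d)\}^\kappa\le(2+d)^{2\kappa},\qquad\text{so}\qquad 2\alpha\binom{u+\kappa}\kappa<1.
$$

By (a) and a union bound, the family in Lemma A.1 cannot exist. Thus $h_\kappa<2u+2\kappa$. Also $h_\kappa\le2n$, and (b) with $L\ge3\kappa$ gives $\min\{n,\kappa\}\le2u$. Therefore $h_\kappa\le2u+2\min\{n,\kappa\}\le6u$. □

### A.2 Proof of Proposition 2

*Proof.* The bound on $\Gamma$ follows from $\lceil2n/B\rceil\le3n/B$. The case $D=\mathcal V$ is immediate, so assume $D\ne\mathcal V$.

**Step 1. Two martingales.** This step applies to any ordered strata with independent proposals, provided

$$
\sum_{i<j}\beta_{iv}\le\tfrac12\qquad\text{for all }v\in C_j. \tag{A.1}
$$

Let $\mathcal V'$ be the union of the strata. Write $\mathbb E_i$ for expectation given the proposals of the first $i$ strata. Let $\chi_{iv}$ indicate that $C_i$ proposes a neighbor of $v$. For $v\in C_j$ and $i\le j$, set

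$$
A_{iv}=\prod_{l<i}\frac{1-\chi_{lv}}{1-\beta_{lv}},\qquad Z=\sum_j\sum_{v\in C_j}A_{jv}z_v .
$$

By (A.1), $A_{iv}\in[0,2]$, and $A_{iv}/(1-\beta_{iv})\le2$ for $i<j$.

Let $X_j=z_v/\pi_v$ if $v\in C_j\cap S$, and let $X_j=0$ if there is no such $v$. Then

$$
\sum_j\mathbb E_{j-1}X_j=Z,\qquad \sum_j\mathbb E_{j-1}X_j^2\le4\sum_{v\in\mathcal V'}z_v^2/p_v .
$$

For $\lambda>0$ put $T=\sum_j[X_j]_{1/\lambda}$. The inequality $e^{[y]_1}\le1+y+y^2$, valid for all real $y$, gives

$$
\mathbb E_{j-1}\exp\{\pm\lambda[X_j]_{1/\lambda}\}\le\exp\{\pm\lambda\mathbb E_{j-1}X_j+\lambda^2\mathbb E_{j-1}X_j^2\}.
$$

Apply Markov's inequality to the two resulting supermartingales. For every $\eta>0$,

$$
\mathbb P\Big\{|T-Z|>\frac\eta\lambda+4\lambda\sum_{v\in\mathcal V'}\frac{z_v^2}{p_v}\Big\}\le2e^{-\eta}. \tag{A.2}
$$

Next, $A_{i+1,v}-A_{iv}=A_{iv}(\beta_{iv}-\chi_{iv})/(1-\beta_{iv})$. Telescoping gives

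$$
\sum_{v\in\mathcal V'}z_v-Z=\sum_i(Y_i-\mathbb E_{i-1}Y_i),\qquad
Y_i=\sum_{j>i}\sum_{v\in C_j}\frac{\chi_{iv}A_{iv}}{1-\beta_{iv}}\,z_v. \tag{A.3}
$$

**Step 2. Stratum sizes.** Return to the design of Section 5. The $b_j$ are nonincreasing. For $v\in C_j$ we therefore have $\sum_{i<j}\beta_{iv}\le f_v^D/b_j\le1/2$, which is (A.1).

Let $m\ge1$ be the length of the discarded initial segment. Its entries all exceed $m$, so $m^{2s}\le\Gamma$. Also $b_1\le m+1\le2m$.

For $j\ge2$, the stratum $C_{j-1}$ has at least $b_j$ vertices, each with $\gamma_v\ge b_j$. For finite $t$ this gives $b_j^{t+1}\le\sum_{v\in C_{j-1}}\gamma_v^t$. Since $2st=t+1$,

$$
\|(1/p_v)_{v\in\mathcal V'}\|_t\le\|(b_j^{2s})_j\|_t\le b_1^{2s}+\Gamma\le5\Gamma. \tag{A.4}
$$

For $t=\infty$, (A.4) is immediate. In particular $\sum_vz_v^2/p_v\le10\Gamma$.

**Step 3. The hidden outcomes.** Let $R_i$ be the set of vertices in later strata that are blocked for the first time by the proposal of $C_i$. Only these vertices contribute to $Y_i$, so $|Y_i|\le2\sum_{v\in R_i}|z_v|$. The sets $R_i$ are disjoint and $|R_i|\le b_i$. Hence, on every realization,

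$$
\sum_iY_i^2\le4\sum_ib_i^{2s}\|z_{R_i}\|_q^2\le4\|(b_i^{2s})_i\|_t\|z\|_q^2\le40\Gamma.
$$

The number of neighbors of $v$ in $C_i$ is $b_i\beta_{iv}$. By Cauchy–Schwarz,

$$
\sum_i\mathbb E_{i-1}Y_i^2\le4\sum_i\sum_{j>i}\sum_{v\in C_j}b_i\beta_{iv}z_v^2\le4\sum_{v\in\mathcal V'}f_v^Dz_v^2\le8\Gamma.
$$

We have $e^{y-y^2/2}\le1+y+y^2/2$ for all $y$. Indeed, $\log(1+y+y^2/2)-y+y^2/2$ vanishes at zero, and its derivative has the sign of $y$. It follows that

$$
\exp\Big\{\pm\lambda\sum_i(Y_i-\mathbb E_{i-1}Y_i)-\frac{\lambda^2}2\sum_i(Y_i^2+\mathbb E_{i-1}Y_i^2)\Big\}
$$

has expectation at most one. So (A.3) is at most $\eta/\lambda+24\lambda\Gamma$ in absolute value, except with probability $2e^{-\eta}$.

**Step 4. Conclusion.** Take $\eta=\log(4/\alpha)\le2L$ and $\lambda=\frac14\sqrt{L/\Gamma}$. Then $Mn^{-s}T$ is the estimator (6). With probability at least $1-\alpha$,

$$
\Big|T-\sum_{v\in\mathcal V'}z_v\Big|\le\frac{2\eta}\lambda+64\lambda\Gamma\le32\sqrt{L\Gamma}.
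$$

The omitted vertices contribute at most $\sqrt2(|D|+m)^s\le\sqrt2(|D|^s+\sqrt\Gamma)$. □

### A.3 Proof of Theorem 1

*Proof.* The upper bound is Proposition 2 with the set $D$ obtained from (5). We prove the lower bound.

**Step 1. The measurement term.** Take $L=3B$ in Lemma A.2(b). Then $\rho(\alpha)\ge(n/4)^s$, so $\sigma^2\ge n^{2s}/(48B)$.

**Step 2. One bound at each scale.** For an integer $\kappa\ge1$, take $d=1+\Delta$ and $L=3\kappa\ell$ in Lemma A.2(c). Since $h_\kappa\le\kappa d$, we obtain $h_\kappa\le12\rho(\alpha)^{1/s}$. Therefore

$$
A:=\sup_{\kappa\in\mathbb N}\frac{h_\kappa^{2s}}\kappa\le432\,\ell\,\sigma^2. \tag{A.5}
$$

As $2s=1+1/t$, it remains to show that $\Xi\lesssim\ell^{1/t}A$. For $q=2$ this holds because $\Xi=h_1\le A$. Assume now that $t<\infty$.

**Step 3. Deleting to a given degree.** Put $a=A^{1/(2s)}\ge1$, so that $h_\kappa\le a\kappa^{t/(t+1)}$. For real $0<d\le a$, let $D(d)$ attain $h_\kappa$ at $\kappa=\lceil(a/d)^{t+1}\rceil$. Using $|D(d)|\le h_\kappa$ and $\omega(D(d))\le h_\kappa/\kappa$ gives

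$$
|D(d)|\le2a(a/d)^t,\qquad\omega(D(d))\le d. \tag{A.6}
$$

**Step 4. Summing over scales.** Put $D=D(a)$ and $d_j=2^{-j}\min\{a,1+\Delta\}$. Let $J\le3\ell$ be the first index with $d_J<1$. Define

$$
W_0=\mathcal V\setminus D,\qquad W_{j+1}=W_j\setminus D(d_{j+1}).
$$

Let $f_j(v)=1+\deg_{H[W_j]}(v)$ on $W_j$, and $f_j(v)=0$ elsewhere. Then $0\le f_{j+1}\le f_j\le d_j$, $f_0=f^D$ on $W_0$, and $f_J=0$. Counting the deleted vertices and their edges, (A.6) gives

$$
\sum_v\{f_j(v)-f_{j+1}(v)\}\le2d_j|W_j\setminus W_{j+1}|\le4a\,d_j(2a/d_j)^t.
$$

Since $f_j^t-f_{j+1}^t\le t\,d_j^{t-1}(f_j-f_{j+1})$, summing over $j<J$ yields

$$
\sum_vf_0(v)^t\le4t\,2^ta^{t+1}J.
$$

Because $4t\le4^t$, we get $\|f^D\|_t\le8J^{1/t}A$. Also $|D|^{2s}\le4A$. Thus $\Xi\le28\,\ell^{1/t}A$, and (A.5) completes the proof. □

### A.4 Proof of Theorem 2

*Proof.* The upper bound in (4) follows from Proposition 2 and from the zero estimator, whose error is at most $2M$.

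For the lower bound, take a procedure of radius $r$ and put $u=\lfloor r^2\rfloor+1\le2r^2$. Lemma A.2(b) supplies the measurement term, so it suffices to show $F(H,\alpha)\lesssim u$. As $F\le2n$, we may assume $u\le n/4$. Then $L\le4u$ by the same lemma. Put

$$
d=\min\{\omega(D):|D|\le6u\}\ge1 .
$$

Since $F\le6u+\varphi(d,\alpha)$, we must show $\varphi(d,\alpha)\lesssim u$. This is clear for $d=1$, so let $d\ge2$.

**Step 1. High-degree vertices must be observed.** More than $6u$ vertices have degree at least $d-1$, since otherwise deleting them would contradict the definition of $d$. Let $W$ consist of $4u$ such vertices.

If $|S\cap W|\le L/4\le u$, a uniform $u$-subset of $W$ avoids $S$ with probability at least $(2/3)^{L/4}\ge\alpha^{1/8}$. By Lemma A.2(a),

$$
\mathbb P\{|S\cap W|\le L/4\}\le2\alpha^{7/8}\le1/2 .
$$

Draw $m=\lceil320\alpha u/L\rceil$ independent uniform vertices $v_1,\dots,v_m$ from $W$, independently of the design. The event $\mathcal E$ that some $v_j$ lies in $S$ satisfies

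$$
\mathbb P(\mathcal E)\ge\tfrac12\big(1-e^{-mL/(16u)}\big)\ge\tfrac12(1-e^{-20\alpha})>4\alpha.
$$

**Step 2. Observing them hides their neighbors.** For each $v\in W$, fix a set $N(v)$ of $d-1$ neighbors. With independent fair signs $\xi_j$, let

$$
z=\frac1{3\sqrt{m(d-1)}}\sum_{j=1}^m\xi_j\mathbf 1_{N(v_j)}.
$$

Condition on a design record and vertices $v_1,\dots,v_m$ for which $\mathcal E$ occurs. Let $j$ be the first index with $v_j\in S$. Then $S\cap N(v_j)=\varnothing$, so the data do not depend on $\xi_j$.

The vector $\sum_{i\ne j}\xi_i\mathbf 1_{N(v_i)}$ has expected squared norm at most $m(d-1)$. With probability at least $1/2$ its squared norm is at most $2m(d-1)$. In that case both values of $\xi_j$ make $z$ admissible, and the two totals differ by $2\sqrt{(d-1)/(9m)}$.

If $r^2<(d-1)/(9m)$, the event that $z$ is admissible and the error exceeds $r$ has probability at least $\mathbb P(\mathcal E)/4>\alpha$. This is impossible, because $z$ is independent of the design record. Hence

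$$
d-1\le9mu\le9u+2880\,\alpha u^2/L,\qquad\text{so}\qquad\min\{d,\sqrt{dL/\alpha}\}\lesssim u. \tag{A.7}
$$

**Step 3. Very high confidence.** Put $\kappa=\lfloor L/\{3\log(2+d)\}\rfloor$. If $\kappa=0$, then $\varphi(d,\alpha)\le3\min\{d,\sqrt{dL/\alpha}\}$ and (A.7) applies.

If $\kappa\ge1$, Lemma A.2(c) gives $\kappa d\le6u$ or $h_\kappa\le6u$. In the second case the minimizing set has size at most $6u$, so again $\kappa d\le h_\kappa\le6u$. Thus $\varphi(d,\alpha)\le6\kappa d\le36u$. This proves (4).

**Step 4. Part (i).** The function $y/\log(2+y)$ is increasing. For $\alpha\le1/h$ this gives $\alpha L\le\log(2+h)/h$, and consequently

$$
\varphi(d,\alpha)\ge\frac{dL}{\log(2+h)}\qquad\text{for }0\le d\le h.
$$

Let $D$ attain $F$. If $\omega(D)\le h$, the display gives $F\ge h_L/\log(2+h)$. Otherwise $F\ge\varphi(h,\alpha)\ge Lh/\log(2+h)$, and $Lh\ge h_L$.

**Step 5. Part (ii).** Let $D$ attain $F$, and put $d=\omega(D)$. The zero estimator suffices if $d=0$ or $B<2L$, so exclude these cases.

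Order $\mathcal V\setminus D$ so that each vertex has at most $k$ earlier neighbors. Use singleton strata in this order, each proposing with probability

$$
p=\min\{p_0,\ 1/(2k),\ B/(16n)\},
$$

where $p_0$ is chosen below. Then (A.1) holds. More than $B$ proposals occur with probability at most $(e/8)^B\le\alpha/3$. In that event use $S=\varnothing$.

By (A.2) with $\lambda=\sqrt{pL}$, we have $|T-Z|^2\lesssim L/p$ except with probability $\alpha/3$.

The martingale (A.3) now has the form $\sum_i(I_i-p)G_i$. Here the $I_i$ are independent Bernoulli($p$) variables and the $G_i$ are predictable. Each $|G_i|$ is at most twice the sum of $|z_v|$ over the later neighbors of vertex $i$. Hence

$$
\sum_iG_i^2\le4dk\|z\|_2^2\le8dk.
$$

The Kearns–Saul inequality (Kearns & Saul, 1998; see Berend & Kontorovich, 2013, for a proof) states that, for all real $\lambda$,

$$
\mathbb Ee^{\lambda(I_i-p)}\le\exp\left\{\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\right\}.
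$$

For $p\le1/16$ the right side is at most $\exp\{\lambda^2/(2\log(1/p))\}$. Apply either this bound or Chebyshev's inequality, whichever is better. Except with probability $\alpha/3$, the square of (A.3) is $O(dk\min\{p/\alpha,L/\log(1/p)\})$. Adding the omitted vertices,

$$
\rho(\alpha)^2\lesssim|D|+\frac{nL}B+kL+\frac L{p_0}+dk\min\left\{\frac p\alpha,\frac L{\log(1/p)}\right\}.
$$

The choices $p_0=\sqrt{\alpha L/d}$ and $p_0=(2+d)^{-1/2}$ give the two branches of $\varphi$. Since $L\lesssim\varphi(d,\alpha)$, we conclude that $\rho(\alpha)^2\lesssim nL/B+kF(H,\alpha)$. □

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* In the Direct conflict graph, $(i,0)$ is adjacent to $(i,1)$. For distinct units, $(i,a)$ is adjacent to $(j,b)$ exactly when $ij$ is an edge of $G$ and $(a,b)\ne(0,0)$. This graph has degeneracy at most $2k+1$, so Theorem 2(ii) applies. It remains to compare $F$ with the stated minimum. We use $\varphi(cd,\alpha)\le c\,\varphi(d,\alpha)$ for $c\ge1$.

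Deleting both vertices of the $m$ units of largest degree leaves $\omega\le2v_{(m+1)}$. This gives one direction.

Conversely, given $D$, let $D_0$ be the set of units with a vertex in $D$. Let $D_1$ be the set of other units with more than $2k$ neighbors in $D_0$. Counting edges gives $2k|D_1|\le k(|D_0|+|D_1|)$, so $m=|D_0\cup D_1|\le2|D|$. Every other unit has closed-neighborhood size at most $2k+\omega(D)\le(2k+1)\omega(D)$. Thus $v_{(m+1)}\le(2k+1)\omega(D)$. □

*Proof of Corollary 2.* Lemma A.1 with $\kappa=1$ gives at most $u+1\le h/2$ sets $U_j$ of size $u$, one of which is always unobserved. The schedules $\pm u^{-1/2}\mathbf 1_{U_j}$ have effects $\pm M\sqrt{u/n}$.

(i) When $U_j$ is unobserved, both schedules produce the same data as $x=0$. By coverage, the event that $U_j$ is unobserved and the interval at $x=0$ omits one of the two effects has probability at most $2\alpha$. Take a union bound over $j$.

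(ii) Give outcome $j$ the schedule $\xi_ju^{-1/2}\mathbf 1_{U_j}$, with independent fair signs, and set any remaining outcomes to zero. Given the design record, some $\xi_j$ is independent of all the data. The error for that outcome is at least $M\sqrt{u/n}$ with probability at least $1/2$. Averaging over the signs yields fixed schedules with the stated property. □

### A.6 Proof of Proposition 1

*Proof.* **Step 1. The upper end.** Let $G$ consist of $m$ cliques of size $d$. Within each clique, one arm is entirely unobserved. Every independent set therefore avoids one of $2^m$ sets of size $n$. At $L=3m$, Lemma A.2(a) gives $\rho(\alpha)\ge n^s$. Hence

$$
\sigma^2\ge n^{2s}/(3m)=d\,n^{1/t}/3,\qquad\text{while}\qquad\Xi\le4d\,n^{1/t}.
$$

**Step 2. The lower end for $q=2$.** Take $d$ stars with $d$ leaves each. Then $\Xi\ge d$ and $\ell\asymp\log d$, while Corollary 1 gives $\sigma^2\lesssim d/\log d$.

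**Step 3. A network for $q>2$.** A *block of side $P$* has as units the $P^2$ points of the affine plane over $\mathbb F_P$. Declare $P/2$ of the $P+1$ directions allowed. Join two points unless the line through them has an allowed direction. Every degree is at least $P^2/2$.

Fix a large integer $J$, and put $a=2J\,2^{8J}$ and $W=a^{2s}$. For each $P\in\{2^J,2^{J+1},\dots,2^{2J}\}$, take $m_P=\lceil(a/P^2)^{t+1}\rceil$ disjoint blocks of side $P$. Then $m_P\ge2Ja$ and $\ell\asymp J$.

If $|D|\ge Ja$, then $|D|^{2s}\ge J^{1/t}W$. Otherwise half the blocks of each side are untouched by $D$, and $\|f^D\|_t^t\ge J\,2^{-t}a^{t+1}$. Thus $\Xi\ge J^{1/t}W/2$, and it suffices to prove $\sigma^2\lesssim W/J$.

**Step 4. A design with small variance.** Independently in each block $g$, choose a uniform allowed line and a uniform arm for each of its points. The resulting set is independent in $H$. Let $X_g$ be $2P$ times the sum of the observed $z_v$ in the block. Its mean is the block total $\theta_g$.

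The choice of arms contributes at most $2P\|z_g\|_2^2$ to the variance. A line chosen uniformly among all lines has the first- and second-order inclusion probabilities of a simple random sample of $P$ points, so it would contribute at most $2P\|z_g\|_2^2$. At least a third of the lines are allowed. Hence $\operatorname{Var}X_g\le8P\|z_g\|_2^2$.

Using $P\le2^{-J}P^2$ and Hölder's inequality,

$$
V:=\sum_g\operatorname{Var}X_g\lesssim2^{-J}\Big(\sum_Pm_PP^{2(t+1)}\Big)^{1/t}\lesssim J\,2^{-J}W .
$$

**Step 5. Its tails.** Report $T=\sum_g[X_g]_\Lambda$ with $\Lambda=\sqrt{WJ/L}$, and put $\lambda=J/(8\Lambda)$. Clipping does not increase variance, so

$$
\log\mathbb Ee^{\pm\lambda(T-\mathbb ET)}\le\lambda^2Ve^{2\lambda\Lambda}.
$$

With probability at least $1-\alpha$, therefore,

$$
|T-\mathbb ET|\le2L/\lambda+\lambda Ve^{J/4}\lesssim\sqrt{WL/J}.
$$

Let $\mathcal K=\{g:|\theta_g|>\Lambda/2\}$ and $\Theta=\sum_{g\in\mathcal K}|\theta_g|$. Since $(y-c)_+\le y^2/(4c)$ for $c>0$, the absolute bias is at most

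$$
\sum_g\mathbb E(|X_g|-\Lambda)_+\le V/\Lambda+\Theta .
$$

At most $3(a/d)^{t+1}$ blocks have $d$ or more units. So the $i$th largest has at most $2a\,i^{-1/(t+1)}$ units, and the blocks in $\mathcal K$ contain at most $4a|\mathcal K|^{1/(2s)}$ units in total. Hölder's inequality gives $\Theta^2\lesssim W|\mathcal K|\le2W\Theta/\Lambda$.

The bias is thus $O(W/\Lambda)=O(\sqrt{WL/J})$. This holds at every level, so $\sigma^2\lesssim W/J\lesssim\Xi/\ell^{2s}$. □
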